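# Belief Propagation Without a Girth Assumption: Accuracy Bounds for Weak Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of loopy belief propagation (BP) when independent discrete variables are inferred from noisy pairwise observations on an arbitrary graph. We assume that the model is correctly specified, that each observation is weak, and that the squared strengths at each node have a bounded sum, which need not be small. After any fixed number of iterations, the mean-square distance between belief and true posterior at every node is at most the gap between two runs of a simple recursion, plus a remainder. The remainder vanishes with the strength of the strongest observation, uniformly over all graphs, however many short cycles they contain. For binary synchronization with a fixed positive fraction of revealed variables, the gap decays geometrically at every signal-to-noise ratio, so BP is asymptotically exact on every graph. For general alphabets, the gap decays below an explicit threshold. We also show that the remainder cannot be made uniform in the number of iterations.

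## 1 INTRODUCTION

Belief propagation (Pearl, 1988) computes exact marginals on trees, and it is often accurate on graphs that look nothing like trees. Existing theory explains this in three main situations.

First, the potentials may be weak in total. Ihler (2007) bounded BP's error on any graph by its sensitivity to the leaves of a self-avoiding walk tree; see also Mooij and Kappen (2008) and Li and Yang (2026). Such arguments add the influences of a node's neighbors linearly. At degree $\Delta$, they contract only for strengths of order $1/\Delta$.

Second, the graph may be locally a tree. For a posterior distribution, one can then compare BP with an observer who is told the true values on the boundary of a neighborhood (Richardson and Urbanke, 2008; Mossel et al., 2016; Yu and Polyanskiy, 2024). This works at any signal strength, but it excludes short cycles.

Third, the graph may be complete, or dense with a structured noise profile. Here the informative strength is of order $1/\sqrt\Delta$, and the posterior is analyzed through formulas for the mutual information (Barbier et al., 2016; Deshpande et al., 2017; Lelarge and Miolane, 2019; Behne and Reeves, 2022; Guionnet et al., 2022).

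This paper shows that at strength $1/\sqrt\Delta$, no assumption on the graph is needed. For a correctly specified model with weak pairwise observations, whose squared strengths have bounded sum at each node, we prove

$$\mathbb E\,|M_v^n-p_v|^2\le \operatorname{tr}\big(\overline P_v^{\,n}-\underline P_v^{\,n}\big)+o(1).$$

Here $M^n_v$ is the belief after a fixed number $n$ of iterations, and $p_v$ is the true posterior marginal. The two matrices come from one recursion on the nodes, started with full information or with local evidence only. The remainder vanishes with the largest single strength, uniformly over graphs and nodes. Thus Ihler's principle, that stability on a tree bounds the error on the graph, holds in mean square at signal levels where worst-case contraction fails.

Section 2 sets up the model, and Section 3 describes the tree expansions and the recursion. Section 4 shows that BP's reuse of observations around cycles has little effect. Section 5 proves the accuracy bound. Section 6 applies it, compares it with earlier results, and shows why the number of iterations must be limited.

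## 2 GRAPHICAL MODELS

Let $G=(V,\mathcal E)$ be a finite simple graph, and let $\Gamma_u$ be the set of neighbors of $u$. Each node has a variable $x_u\in\{1,\dots,q\}$, with indicator vector $\chi_u\in\mathbb R^q$. It also has an observed probability vector $\lambda_u$ satisfying

$$\mathbb P(x_u=a\mid\lambda_u)=\lambda_u(a).$$

Thus $\lambda_u$ combines the prior with any local evidence. The pairs $(x_u,\lambda_u)$ are independent, and their laws may differ.

Given these pairs, each edge $e=uk$ independently produces an observation $y_e\sim Q_e(\cdot\mid x_u,x_k)$ in a finite set. Let $Q_e^0$ be the average of the $q^2$ laws $Q_e(\cdot\mid a,b)$, and write $\mathbb E_0$ for expectation with the $y_e$ drawn independently from $Q^0_e$. Put

$$\psi_{uk}(a,b)=\frac{Q_e(y_e\mid a,b)}{Q^0_e(y_e)},\qquad U_{uk}(a,b)=\psi_{uk}(a,b)-1,$$

so that $\mathbb E_0U_{uk}=0$. The posterior is the pairwise Markov random field

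$$p(\mathbf x)\propto\prod_u\lambda_u(x_u)\prod_{uk\in\mathcal E}\psi_{uk}(x_u,x_k), \tag{1}$$

whose marginal at $v$ we denote by $p_v$.

The *strength* of edge $e$ is a number $\tau_e>0$ such that $Q_e(y\mid a,b)\le \exp(\tau_e)\,Q_e(y\mid a',b')$ for all arguments. We assume

$$\tau_e\le\tau_*\le 1\quad\text{for all } e,\qquad \sum_{k\in\Gamma_u}\tau_{uk}^2\le L\quad\text{for all }u. \tag{2}$$

In particular, $|\log\psi_e|\le\tau_e$ and $|U_e|\le2\tau_e$ entrywise.

Throughout, $o(1)$ refers to the limit $\tau_*\to0$. Such terms, and constants $C$, may depend on $q$, $L$, the number of iterations, and other fixed integers such as the order of a moment. **They never depend on the graph, the chosen nodes, the channels $Q_e$, or the laws of the $\lambda_u$.** We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

### 2.1 BELIEF PROPAGATION

We use parallel updates, starting from uniform messages $m^0$:

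$$m^{n}_{ku}(a)\propto\sum_b\psi_{uk}(a,b)\lambda_k(b)\prod_{l\in\Gamma_k\setminus u}m^{n-1}_{lk}(b),\qquad M^n_u\propto\lambda_u\prod_{k\in\Gamma_u}m^n_{ku}.$$

Beliefs are normalized to sum to one, so $M^0_u=\lambda_u$.

## 3 TREE EXPANSIONS

We use two unrollings of $G$, together with a Gaussian description of a single level of either one.

### 3.1 BETHE TREES

The nodes of the depth-$n$ Bethe tree are the non-backtracking walks $w$ from $v$ with $|w|\le n$ edges. The children of $w$ are its one-step extensions $wk$.

When taking logarithms we discard states with $\lambda_u(a)=0$. Let $W_e=\log\psi_e$, and define

$$\Lambda(h)=\log\sum_b \exp h(b),\qquad g(z,h)(a)=\Lambda\big(h+z(a,\cdot)\big)-\Lambda(h).$$

For a walk $w$ ending at $u$, set

$$h_w=\log\lambda_u+\sum_{\text{children }wk}g(W_{uk},h_{wk}). \tag{3}$$

The sum is empty at depth $n$. At the root, $M_v^n\propto\exp h_v$.

### 3.2 SELF-AVOIDING WALK TREES

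Fix $A\subseteq V\setminus\{v\}$. Call a walk *kept* if it is self-avoiding and misses $A$. A child of a kept walk that is not itself kept is *pruned*. When $A=\emptyset$, the pruned walks are the cycle-induced leaves in the trees of Weitz (2006) and Ihler (2007).

Define $\hat h_w$ by (3), summing over kept children only, and let $\hat M^n_v[A]\propto\exp\hat h_v$. Equivalently, $\hat M^0_u[A]=\lambda_u$ and

$$\hat M^{j+1}_u[A](a)\propto\lambda_u(a)\prod_{k\in\Gamma_u\setminus A}\Big(\psi_{uk}\,\hat M_k^j[A\cup\{u\}]\Big)(a). \tag{4}$$

This belief depends only on observations in $G-A$. The total weight of the pruned walks is

$$\omega_n(v,A)=\sum_{w\text{ pruned}}\ \prod_{e\in w}\tau_e^2\ \le\ \tau_*^2\sum_{\ell<n}L^\ell(\ell+|A|), \tag{5}$$

because a kept walk of length $\ell$ has at most $\ell+|A|$ pruned children.

### 3.3 A GAUSSIAN RECURSION

For a $q\times q$ matrix $S\succeq0$, suppose that we observe $\lambda_u$ and $S^{1/2}\chi_u+\xi$, where $\xi$ is an independent standard Gaussian vector. The posterior of $x_u$ is $\beta(S,S)$, where

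$$\beta(S,R)(a)\propto\lambda_u(a)\exp\Big\{(S^{1/2}\xi)_a+R(a,x_u)-\tfrac12S(a,a)\Big\}.$$

With $\beta=\beta(S,S)$, define

$$\Psi_u(S)=\mathbb E\,\beta\beta^{\top}=\mathbb E\,\beta\chi_u^\top,\qquad \mathcal T_{uk}(P)=\mathbb E_0\,U_{uk}PU_{uk}^\top .$$

The linear map $\mathcal T_{uk}$ preserves $\preceq$ and has norm at most $C\tau_{uk}^2$.

Two independent Gaussian observations with matrices $S$ and $S'$ are equivalent to one with matrix $S+S'$. A posterior is a conditional expectation of $\chi_u$, so Jensen's inequality gives

$$\Psi_u(S)\preceq\Psi_u(S+S')\preceq\mathbb E\,\chi_u\chi_u^\top . \tag{6}$$

Our bound uses the recursion

$$S_u^{j+1}=\sum_{k\in\Gamma_u}\mathcal T_{uk}(P_k^j),\qquad P_u^{j+1}=\Psi_u(S^{j+1}_u). \tag{7}$$

We write $\underline S,\underline P$ for the solution started from $\underline P_u^{\,0}=\mathbb E\lambda_u\lambda_u^\top$, and $\overline S,\overline P$ for the solution started from $\overline P_u^{\,0}=\mathbb E\chi_u\chi_u^\top$. The first solution lies below the second in the order $\preceq$. Each step requires one matrix update per directed edge and one expectation per node.

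On the complete graph, (7) is the familiar state evolution (Bayati and Montanari, 2011; Bolthausen, 2014; Lesieur et al., 2015). Its link to weak observations is the following standard central limit estimate.

**Lemma 1.** *Let $f(b,x_u)$ be an entry of $bb^\top$ or of $b\chi_u^\top$.*

*(i) The function $\mathbb Ef(\beta(S,R),x_u)$ is Lipschitz in $(S,R)$, with a constant depending only on $q$.*

*(ii) Let $K\subseteq\Gamma_u$, and fix probability vectors $\mu_k,\pi_k$ for $k\in K$. Given $(x_u,\lambda_u)$, draw the $y_{uk}$ independently, with densities $1+(U_{uk}\pi_k)(x_u)$ relative to $Q^0_{uk}$. Put*

$$b(a)\propto\lambda_u(a)\prod_{k\in K}\big(1+(U_{uk}\mu_k)(a)\big),$$

$$S=\sum_{k\in K}\mathcal T_{uk}(\mu_k\mu_k^\top),\qquad R=\sum_{k\in K}\mathcal T_{uk}(\mu_k\pi_k^\top).$$

*Then $\mathbb Ef(b,x_u)=\mathbb Ef(\beta(S,R),x_u)+o(1)$.*

*Proof.* Condition on $(x_u,\lambda_u)$. As a function of the log-likelihood vector, $f$ has derivatives of the first three orders bounded uniformly in $\lambda_u$. Interpolating between Gaussian means and covariances gives (i).

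For (ii), let $S_k,R_k$ be the summands of $S,R$. The vectors $\ell_k(a)=\log(1+(U_{uk}\mu_k)(a))$ are independent, with entries bounded by $\tau_{uk}$. Expanding the logarithm and using $\mathbb E_0U_{uk}=0$ gives

$$\mathbb E\ell_k(a)=R_k(a,x_u)-\tfrac12S_k(a,a)+O(\tau_{uk}^3),\qquad \operatorname{Cov}\ell_k=S_k+O(\tau_{uk}^3).$$

Replace the $\ell_k$ one at a time by Gaussian vectors with these leading means and covariances. By Taylor's theorem, the total error is at most $C\sum_k\tau_{uk}^3\le CL\tau_*$. □

## 4 BOUNDS ON MESSAGES

On a loopy graph, the input $h_{wk}$ in (3) depends on the very potentials over which we are summing. The terms are therefore not independent, and the triangle inequality loses a factor $\sqrt\Delta$. We show that they still add in quadrature.

In this section the $\lambda_u$ are fixed, and the $W_e$ are any independent random matrices such that, entrywise,

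$$|W_e|\le\tau_e,\qquad|\mathbb EW_e|\le\tau_e^2,\qquad\text{with }\sum_{k\in\Gamma_u}\tau_{uk}^2\le L\text{ for all }u. \tag{8}$$

The model of Section 2 takes this form after conditioning on all pairs $(x_u,\lambda_u)$. Indeed, dividing $\psi_{uk}$ by $\psi_{uk}(x_u,x_k)$ changes no belief, and gives $|W_e|\le\tau_e$ and $\mathbb E\exp W_e(a,b)=1$. Jensen's inequality and Hoeffding's lemma then give $-\tau_e^2/2\le\mathbb EW_e\le0$.

Give each edge an independent copy $W'_e$. Let $\sigma_e$ be the operator that exchanges $W_e$ and $W'_e$. These operators commute and preserve the joint law. For a set $F$ of edges, put

$$D_F=\prod_{e\in F}\frac{1-\sigma_e}{\tau_e},\qquad \tau^F=\prod_{e\in F}\tau_e .$$

Call a random variable *swapped* if some of the $\sigma_e$ have been applied to it.

We have $D_e(YZ)=(D_eY)Z+(\sigma_eY)D_eZ$. Iterating gives a product rule: $D_F(Y_1\cdots Y_p)$ is a sum of products of swapped versions of the $D_{T_i}Y_i$. The sum runs over ordered partitions $(T_1,\dots,T_p)$ of $F$, with empty parts allowed.

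The next lemma is a resampling analogue of the bounds on divergences in Malliavin calculus. We write $\|\cdot\|_p$ for the $L^p$ norm. Operators applied to a random function $Y(z)$ leave its argument $z$ fixed.

**Lemma 2.** *Let $K$ be a set of edges at one node, and let $p$ be even. For $e\in K$, let $Y_e(z)$ be a continuous real function of $(W_f)_{f\in\mathcal E}$ and of a matrix $z$ with entries bounded by $\tau_e$. Let $\bar Y_e$ be its integral in $z$ against the law of $W_e$, and put*

$$\nu_e(F)=\tau_e^{-1}\Big\|\sup_z|D_FY_e(z)|\Big\|_p+\tau_e^{-2}\|D_F\bar Y_e\|_p .$$

*Then, with $C$ depending only on $p$, $|F|$ and $L$,*

$$\Big\|D_F\sum_{e\in K}Y_e(W_e)\Big\|_p^2\le C\sum_{e\in K\cap F}\nu_e(F\setminus e)^2+C\sum_{e\in K\setminus F}\ \sum_{\substack{T\subseteq K\setminus F\\|T|\le p}}\big(\tau^{T\cup e}\,\nu_e(F\cup T)\big)^2. \tag{9}$$

*Proof.* A term with $e\in F$ has norm at most $2\nu_e(F\setminus e)$, and there are at most $|F|$ such terms.

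For $e\notin F$, the term is $D_F\bar Y_e+Z_e(W_e)$, where $Z_e(z)=D_FY_e(z)-D_F\bar Y_e$. The sum of the $D_F\bar Y_e$ has norm at most $\sum_e\tau_e^2\nu_e(F)$. By Cauchy–Schwarz, this is covered by the terms of (9) with $T=\emptyset$.

It remains to expand the $p$th moment of $\sum_{e\in K\setminus F}Z_e(W_e)$. Given $e_1,\dots,e_p$, let $O$ be the set of edges occurring exactly once, and let

$$\mathcal Z(z_1,\dots,z_p)=\prod_iZ_{e_i}(z_i).$$

The function $\mathcal Z$ does not involve $W'_e$ for $e\notin F$. Suppose we apply the swaps of a nonempty set $B\subseteq O$ and then substitute $z_i=W_{e_i}$. For $e\in B$, the variable $W_e$ now appears only as the argument of one centered factor, so the expectation is zero. Expanding $D_O$ therefore gives

$$\mathbb E\,\mathcal Z(W_{e_1},\dots,W_{e_p})=\tau^O\,\mathbb E\,(D_O\mathcal Z)(W_{e_1},\dots,W_{e_p}).$$

Write $a(e,T)=\tau^{T\cup e}\nu_e(F\cup T)$. By the product rule and Hölder's inequality, the absolute value of this expectation is at most

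$$2^p\sum_{(T_1,\dots,T_p)}\ \prod_i a(e_i,T_i)\prod_{i:\,e_i\in T_i}\tau_{e_i}, \tag{10}$$

where the sum runs over ordered partitions of $O$.

Now fix which of the $e_i$ coincide, and to which $T_i$ each member of $O$ is assigned. The number of such patterns depends only on $p$. Within a pattern we sum over the distinct edges, and each summation variable occurs in at least two factors of (10):

- A repeated edge occurs in at least two factors $a$.
- An edge $e_j\in T_i$ with $i\ne j$ occurs in the $i$th and $j$th factors $a$.
- An edge $e_j\in T_j$ occurs in the $j$th factor $a$ and in the extra factor $\tau_{e_j}$.

Such a sum is at most the product of the $\ell^2$ norms of its factors (cf. Finner, 1992). To see this, sum out one variable at a time, using $\sum_x\prod_{i\le m}|f_i(x)|\le\prod_{i\le m}\|f_i\|_{\ell^2}$ for $m\ge2$.

Each factor $\tau$ has squared norm at most $L$. Each factor $a$ has squared norm at most $p!\sum_{e,T}a(e,T)^2$, and there are $p$ of these factors. This proves (9). □

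**Theorem 3.** *Under (8), for every $v$ and every $A\subseteq V\setminus\{v\}$,*

$$\mathbb E\,|h_v-\hat h_v|^2\le C\,\omega_n(v,A),$$

*where $C$ depends only on $n$, $q$ and $L$.*

*Proof.* **Smoothness.** Every derivative of $\Lambda$ of positive order is bounded. Hence each $h$-derivative of $g(z,h)$, of any order $j\ge0$, is bounded by $C_j\tau_e$ when the entries of $z$ are bounded by $\tau_e$. A second-order expansion in $z$, together with (8), bounds the same derivatives of $\mathbb Eg(W_e,h)$ by $C_j\tau_e^2$.

Call a random vector $h$ *tame* if $\|D_Fh\|_p\le C$ for all nonempty $F$ and all $p$, with $C$ depending only on $|F|,p,n,q,L$. Let $\Phi_z$ be functions whose derivatives of each order $j\ge0$ are bounded by $C_j\theta$. If $h$ is tame, then

$$\Big\|\sup_z|D_F\Phi_z(h)|\Big\|_p\le C\theta\qquad\text{for every }F. \tag{11}$$

This is immediate for $F=\emptyset$. Otherwise, interpolate the $2^{|F|}$ swapped versions of $h$ multilinearly over $[0,1]^F$. Up to sign, $\tau^FD_F\Phi_z(h)$ is the integral of the full mixed derivative of $\Phi_z$ composed with this interpolation.

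The chain rule writes that derivative as a sum over partitions of $F$. Each block $B$ contributes $\pm\tau^B$ times a convex combination of swapped versions of $D_Bh$. Hölder's inequality now gives (11).

**All $h_w$ and $\hat h_w$ are tame.** At depth $n$ they are constant. At smaller depths, apply Lemma 2 to each coordinate of (3), with $Y_{uk}(z)=g(z,h_{wk})$. By induction and (11), applied with $\theta=\tau_e$ and $\theta=\tau_e^2$, we have $\nu_e(F)\le C$. Also,

$$\sum_{e\in K}\sum_{T\subseteq K}(\tau^{T\cup e})^2\le2L\exp L.$$

So the right side of (9) is bounded. The same argument applies to $\hat h_w$.

**Propagating the difference.** For a kept walk $w$ ending at $u$, let $\delta_w=h_w-\hat h_w$. We write $\delta_w=\sum_eY_e(W_e)$, summing over the edges $e=uk$ that lead to children of $w$.

If $wk$ is pruned, then $Y_e(z)=g(z,h_{wk})$, and $\nu_e(F)\le C$. If $wk$ is kept, then

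$$Y_e(z)=\Big(\int_0^1\nabla_hg\big(z,\hat h_{wk}+s\delta_{wk}\big)\,ds\Big)\,\delta_{wk}.$$

Apply (11) to the tame pair $(h_{wk},\hat h_{wk})$. The product rule then gives

$$\nu_e(F)\le C\sum_{B\subseteq F}\|D_B\delta_{wk}\|_{2p}. \tag{12}$$

Let $\mathcal E_w$ be the set of edges meeting a node of $w$. Let $\gamma_w(F)$ be the product of $\tau_f^2$ over those $f\in F$ that $w$ does not traverse. These weights are multiplicative over disjoint sets, and

$$\sum_{F\subseteq\mathcal E_w}\gamma_w(F)\le2^n\exp\big((n+1)L\big). \tag{13}$$

Define

$$N_w(r,p)=\sum_{F\subseteq\mathcal E_w,\ |F|\le r}\gamma_w(F)\,\|D_F\delta_w\|_p^2 .$$

Since $w$ is self-avoiding, it traverses none of the edges leading to its children. For the two kinds of term in (9), with $e=uk$, we therefore have

$$\gamma_w(F)=\tau_e^2\,\gamma_{wk}(F\setminus e),\qquad \gamma_w(F)\,(\tau^{T\cup e})^2=\tau_e^2\,\gamma_{wk}(F\cup T),$$

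respectively.

Multiply (9) by $\gamma_w(F)$ and sum over $F$. For each $e$, every argument of $\nu_e$ has size at most $r+p$ and arises in a bounded number of ways. Using (12), and then (13) to sum over the part of that argument outside $B$, we obtain

$$N_w(r,p)\le C\sum_{wk\text{ kept}}\tau_{uk}^2\,N_{wk}(r+p,2p)+C\sum_{wk\text{ pruned}}\tau_{uk}^2 .$$

At depth $n$ we have $N_w=0$. Iterating from $N_v(0,2)=\mathbb E|\delta_v|^2$ proves the theorem. □

Theorem 3 requires no smallness of $L$. Beliefs are Lipschitz functions of log-beliefs, so in the model of Section 2, (5) gives

$$\mathbb E\,\big|M^n_v-\hat M^n_v[A]\big|^2\le C(1+|A|)\,\tau_*^2 . \tag{14}$$

## 5 ACCURACY BOUNDS

We can now state the main result.

**Theorem 4.** *Fix $n$, $q$ and $L$. For every model of Section 2 and every node $v$,*

$$\mathbb E|M_v^n-\chi_v|^2=1-\operatorname{tr}\underline P_v^{\,n}+o(1), \tag{15}$$

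$$\mathbb E|p_v-\chi_v|^2\ge1-\operatorname{tr}\overline P_v^{\,n}-o(1), \tag{16}$$

*uniformly as $\tau_*\to0$. Consequently,*

$$\mathbb E|M^n_v-p_v|^2\le\operatorname{tr}\big(\overline P_v^{\,n}-\underline P_v^{\,n}\big)+o(1). \tag{17}$$

Since $p_v$ is the conditional expectation of $\chi_v$ given the observations, the left side of (17) is the difference of the left sides of (15) and (16). We prove these two statements in turn.

### 5.1 THE PERFORMANCE OF BP

Equation (15) follows by taking traces in the next lemma.

**Lemma 5.** *For each fixed $j$, both $M_u^jM_u^{j\top}$ and $M_u^j\chi_u^\top$ have mean $\underline P_u^{\,j}+o(1)$. Any two entries of such matrices at distinct nodes have covariance $o(1)$.*

*Proof.* For $j=0$, this follows from independence and $\mathbb E[\chi_u\mid\lambda_u]=\lambda_u$. Assume it for $j$.

Let $A$ consist of one or two nodes. By (14), for $u\in A$ we may replace $M_u^{j+1}$ by $\hat M_u^{j+1}[A\setminus u]$. By (4), this belief is built from the inputs $\mu_k=\hat M_k^j[A]$.

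Condition on all variables and observations in $G-A$. The inputs are then fixed, and the pairs of belief and variable at the nodes of $A$ are independent. Lemma 1(ii) applies to each, with $\pi_k=\chi_k$ and

$$S=\sum_{k\in\Gamma_u\setminus A}\mathcal T_{uk}(\mu_k\mu_k^\top),\qquad R=\sum_{k\in\Gamma_u\setminus A}\mathcal T_{uk}(\mu_k\chi_k^\top).$$

By (14) again, replacing $\mu_k$ by $M_k^j$ changes these sums by $o(1)$ in mean absolute value. By the induction hypothesis, the resulting sums have mean $\underline S_u^{\,j+1}+o(1)$. Their entries have variance at most $C\sum_k\tau_{uk}^4+L^2o(1)=o(1)$.

Thus $S$ and $R$ both approach the deterministic matrix $\underline S_u^{\,j+1}$. By Lemma 1, the conditional means of the two matrices in the statement approach $\underline P_u^{\,j+1}$. Conditional independence then gives the claim about covariances. □

### 5.2 THE PERFORMANCE OF EXACT INFERENCE

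On a tree, (16) is proved by revealing all variables at distance $n$. On a general graph there may be no such boundary. Instead, we reveal a vanishing fraction of all variables, using the decorrelation argument of Montanari (2008).

Give each node an independent exponential clock of rate one. Draw $s$ uniformly from $[0,\tau_*]$, and reveal $x_k$ whenever its clock has rung by time $s$. For $A\subseteq V$, let $\mathcal D^A$ consist of $s$ together with all observations and revealed values in $G-A$. Let $\mu_k^A$ be the posterior of $x_k$ given $\mathcal D^A$.

For $B\subseteq V\setminus A$, the derivative in $s$ of the conditional entropy of $x_B$ is minus the sum, over $k\notin A$, of the conditional mutual informations between $x_B$ and $x_k$. That entropy lies in $[0,|B|\log q]$. Averaging over $s$ and using $\tau_{uk}\le\tau_*$, we find that for every node $u$,

$$\sum_{k\in\Gamma_u\setminus A}\tau_{uk}^2\,I(x_B;x_k\mid\mathcal D^A)\le\tau_*|B|\log q . \tag{18}$$

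**Lemma 6.** *Fix $m$. Let $A\subseteq V$, let $u_1,\dots,u_m$ be distinct nodes outside $A$, and put $A'=A\cup\{u_1,\dots,u_m\}$. Let $0\preceq H_i\preceq I$ be deterministic matrices, and set*

$$S_i=\sum_{k\in\Gamma_{u_i}\setminus A'}\mathcal T_{u_ik}\big(\mu_k^{A'}\mu_k^{A'\top}\big).$$

*Then, uniformly in these choices,*

$$\mathbb E\prod_i\mu_{u_i}^{A\top}H_i\,\mu_{u_i}^A=\mathbb E\prod_i\operatorname{tr}\big(H_i\Psi_{u_i}(S_i)\big)+o(1).$$

*Proof.* We may ignore the revelation of the $u_i$, which has probability at most $m\tau_*$. We may also ignore the edges among them, which change posterior probabilities by factors at most $\exp(2m^2\tau_*)$.

Let $K$ be the set of edges from the $u_i$ to $V\setminus A'$. Condition on $\mathcal D^{A'}$ and on the $\lambda_{u_i}$, and write $\langle\cdot\rangle$ for posterior expectation in $G-A'$. Relative to counting measure and the $Q^0_e$, the joint law of $(x_{u_i})_i$ and $(y_e)_{e\in K}$ has density $Z(\mathbf a)\prod_i\lambda_{u_i}(a_i)$, where

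$$Z(\mathbf a)=\Big\langle\prod_{e\in K}(1+U_e)\Big\rangle,\qquad U_e=U_{u_ik}(a_i,x_k)\ \text{ for }e=u_ik .$$

Replacing $Z$ by $Z'=\prod_{e\in K}(1+\langle U_e\rangle)$ gives another probability law. We claim that the two laws are close in total variation. Expand

$$Z-Z'=\sum_{F\subseteq K}\Big(\Big\langle\prod_{e\in F}U_e\Big\rangle-\prod_{e\in F}\langle U_e\rangle\Big).$$

The terms are orthogonal under $\mathbb E_0$.

List the endpoints outside $A'$ of the edges in $F$ as $k_1,\dots,k_r$, with repetitions. Let $\varepsilon_F\le2$ be the $\ell^1$ distance between the posterior law of $(x_{k_1},\dots,x_{k_r})$ and the product of its marginals. For every $\mathbf a$,

$$\mathbb E_0(Z-Z')^2\le\sum_{F\subseteq K}4^{|F|}(\tau^F)^2\,\varepsilon_F^2 . \tag{19}$$

Pinsker's inequality and the chain rule give

$$\mathbb E\,\varepsilon_F^2\le2\sum_{i\le r}I\big(x_{k_1},\dots,x_{k_{i-1}};x_{k_i}\mid\mathcal D^{A'}\big).$$

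For fixed $r$, sum this with weights $(\tau^F)^2$ over ordered lists of $r$ edges. In the $i$th term, use (18) for the $i$th edge and $\sum_{e\in K}\tau_e^2\le mL$ for the others. The result is $O(\tau_*)$.

Sets of size $r$ contribute at most $4(4mL)^r/r!$ to (19), and this is summable in $r$. The right side of (19) therefore has expectation $o(1)$, which proves the claim by Cauchy–Schwarz.

If two joint laws are within $\varepsilon$ in $\ell^1$, their posteriors are within $2\varepsilon$ in expected $\ell^1$ distance. We may therefore work with the law defined by $Z'$. Under that law, the nodes $u_i$, together with their incident observations, are independent given $\mathcal D^{A'}$. Each has the form of Lemma 1(ii) with $\mu_k=\pi_k=\mu_k^{A'}$. Applying that lemma to each factor completes the proof. □

*Proof of (16).* We show by induction on $j$ that, for every fixed $m$ and uniformly over the choices in Lemma 6,

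$$\mathbb E\prod_{i\le m}\mu_{u_i}^{A\top}H_i\,\mu^A_{u_i}\le\prod_{i\le m}\operatorname{tr}\big(H_i\overline P_{u_i}^{\,j}\big)+o(1). \tag{20}$$

For $j=0$, this follows from Lemma 6 and (6).

Assume (20) for $j$, and fix a unit vector $c$. Then

$$c^\top S_ic=\sum_{k\in\Gamma_{u_i}\setminus A'}\mu_k^{A'\top}\,\mathbb E_0\big[U_{u_ik}^\top cc^\top U_{u_ik}\big]\,\mu_k^{A'} .$$

The middle matrices are positive semidefinite, with norm at most $C\tau_{u_ik}^2$.

Expand the $r$th power of this sum. Terms with a repeated index contribute $O(\tau_*^2)$ in total. To the other terms apply (20), with $A'$ and $r$ in place of $A$ and $m$. This gives

$$\mathbb E(c^\top S_ic)^r\le\big(c^\top\overline S_{u_i}^{\,j+1}c\big)^r+o(1)\qquad\text{for every fixed }r.$$

Both $S_i$ and $\overline S_{u_i}^{\,j+1}$ have norm at most a constant $B=B(q,L)$. For $\eta>0$, Markov's inequality gives

$$\mathbb P\big(c^\top S_ic>c^\top\overline S_{u_i}^{\,j+1}c+\eta\big)\le\Big(\frac B{B+\eta}\Big)^r+\eta^{-r}o(1).$$

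Since $r$ is arbitrary, this probability is $o(1)$. Taking a finite net of unit vectors, we get $S_i\preceq\overline S_{u_i}^{\,j+1}+2\eta I$ with probability $1-o(1)$.

On this event, (6) and Lemma 1(i) give

$$\Psi_{u_i}(S_i)\preceq\overline P_{u_i}^{\,j+1}+C\eta I.$$

As $\eta$ is arbitrary, Lemma 6 yields (20) for $j+1$.

Finally take $j=n$, $m=1$, $A=\emptyset$ and $H_1=I$. By Jensen's inequality,

$$\mathbb E|p_v|^2\le\mathbb E|\mu_v^\emptyset|^2\le\operatorname{tr}\overline P_v^{\,n}+o(1).$$

Since $\mathbb E|p_v-\chi_v|^2=1-\mathbb E|p_v|^2$, this proves (16) and Theorem 4. □

The proof never shows that the information arriving at a node under exact inference concentrates. Bounding all of its moments gives a one-sided estimate, and monotonicity makes that sufficient. This is why the argument needs neither a formula for the mutual information nor any symmetry of the graph.

## 6 APPLICATIONS AND COMPARISONS

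The closest results to (15) are state evolution theorems for approximate message passing with non-constant variance profiles (Bao et al., 2023; Hachem, 2024). They tie the size of the entries to the number of nodes, and they do not compare the iterates with a posterior.

The closest results to (16) on general graphs are the information-percolation bounds of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). These bound information by a connection probability, and do not in general identify the optimal error. El Alaoui and Montanari (2021) show that local algorithms are nearly optimal on amenable graphs, given side information. We know of no earlier result showing that BP approaches the posterior on arbitrary graphs in the regime (2).

Some gap term in (17) is to be expected. Even on the complete graph, there are priors for which message passing is suboptimal (Barbier et al., 2016; Lelarge and Miolane, 2019). We now give two cases in which the gap closes.

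### 6.1 BINARY VARIABLES

In *binary synchronization*, the $x_u$ are uniform on $\{\pm1\}$. The observation $y_{uk}$ equals $x_ux_k$ with probability $(1+t_{uk})/2$, and equals $-x_ux_k$ otherwise. Each $x_u$ is also revealed independently with probability $\alpha$. The strength is $\tau_e=2\operatorname{artanh}t_e$.

**Corollary 7.** *Fix $n$ and any $L<\infty$. For binary synchronization satisfying (2), on any graph and at any node,*

$$\mathbb E|M_v^n-p_v|^2\le\tfrac12(1-\alpha)^{n+1}+o(1).$$

*Proof.* Let $\mathbf s=(1,-1)^\top$, so that $U_e=t_ey_e\mathbf s\mathbf s^\top$. In terms of $m=\mathbf s^\top P\mathbf s$, we have $\operatorname{tr}P=(1+m)/2$, and (7) becomes

$$m_u^{j+1}=\alpha+(1-\alpha)\,\Phi\Big(\sum_kt_{uk}^2m_k^j\Big),\qquad \Phi(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\,\xi).$$

The initial values are $\underline m^0=\alpha$ and $\overline m^0=1$. The function $\Phi$ is increasing and concave on $[0,\infty)$, with $\Phi(0)=0$ (Deshpande et al., 2017).

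Suppose that $\underline m^j\ge r\,\overline m^j$ at all nodes, where $0\le r\le1$. Concavity and $\overline m^{j+1}\le1$ give

$$\underline m^{j+1}\ge\alpha+r(\overline m^{j+1}-\alpha)\ge\big(r+(1-r)\alpha\big)\overline m^{j+1}.$$

So each step multiplies $1-r$ by $1-\alpha$, starting from $r=\alpha$. Hence $\overline m^n-\underline m^n\le(1-\alpha)^{n+1}$, and (17) applies. □

For fixed $\alpha>0$, BP is thus asymptotically exact at every signal-to-noise ratio, taking first $\tau_*\to0$ and then $n\to\infty$.

In particular, consider $\Delta$-regular graphs with $t_e^2=\beta/\Delta$ and $\Delta\to\infty$. The recursion is the same for all of them. Hypercubes, high-dimensional tori and complete graphs therefore share one limiting optimal error, and BP attains it. For comparison, the linearized gain per level in Ihler's recursion is about $\sum_kt_{uk}=\sqrt{\beta\Delta}$, which diverges. His bound holds for every realization of the potentials, whereas ours is an average.

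### 6.2 MULTINOMIAL VARIABLES

**Corollary 8.** *For every model of Section 2 and fixed $n$, $q$ and $L$,*

$$\mathbb E|M^n_v-p_v|^2\le(L/4)^n\log q+o(1).$$

*Proof.* Couple the two posteriors $\underline\beta_u^j$ and $\overline\beta_u^j$ that define $\underline P_u^{\,j}$ and $\overline P_u^{\,j}$. The second uses one additional observation. This is $x_u$ itself when $j=0$, and otherwise a Gaussian observation with matrix $\overline S^{\,j}_u-\underline S^{\,j}_u$.

Let $\delta_u^j=\overline\beta_u^j-\underline\beta_u^j$, and let $I_u^j$ be the conditional mutual information carried by the additional observation. Then $I^0_u\le\log q$ and

$$\overline P^{\,j}_u-\underline P^{\,j}_u=\mathbb E\,\delta_u^j\delta_u^{j\top}.$$

Pinsker's inequality gives $\mathbb E\|\delta_u^j\|_{\ell^1}^2\le2I_u^j$.

A Gaussian observation with matrix $S$ carries information at most $\frac12\max_aS(a,a)$. The entries of $U_e$ lie in an interval of length at most $\tau_e\exp\tau_*$, and the entries of $\delta_k^j$ sum to zero. Therefore

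$$I_u^{j+1}\le\frac12\max_a\sum_k\mathbb E\,\mathbb E_0\big(U_{uk}\delta_k^j\big)(a)^2\le\exp(2\tau_*)\sum_k\frac{\tau_{uk}^2}4\,I_k^j .$$

Finally, $\mathbb E|\delta^n_v|^2\le\frac12\mathbb E\|\delta^n_v\|_{\ell^1}^2\le I^n_v$, and (17) applies. □

The threshold $L<4$ does not depend on the alphabet. For binary synchronization, it is asymptotically the Kesten–Stigum condition $\sum_kt_{uk}^2<1$.

### 6.3 RANDOM SIGNS

BP is often tested on random potentials that do not come from a posterior. Theorem 3 covers these too. We combine it with a Poincaré inequality in the couplings at one node. That step is not ours: it was used for Gaussian spin glass susceptibilities in arXiv:2612.43423 and arXiv:2612.47081.

**Corollary 9.** *Let the variables take values $\pm1$, with fixed positive $\lambda_u$ and $\psi_e(a,b)=\exp(s_eJ_eab)$, where $J_e>0$ and the $s_e$ are independent fair signs. Suppose that $\sum_k\tanh^2J_{uk}\le\kappa<1$ at every node. Then, on any graph,*

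$$\mathbb E|M_v^n-p_v|^2\le\frac{\kappa^{n+1}}{1-\kappa}+C\,\omega_n(v,\emptyset),$$

*where $\omega_n$ is computed with $\tau_e=J_e$, and $C$ depends only on $n$ and $\kappa$.*

*Proof.* Since $J^2\le\sinh^2J$, condition (8) holds with $L=\kappa/(1-\kappa)$.

For a self-avoiding walk $w$ ending at $u$, remove the edges of $w$ and fix its earlier nodes at $+1$. Let $\phi_w$ be half the exact log-odds at $u$ in this model. Let $b_w$ be the field that the fixed nodes exert on $u$, and let $\hat\phi_w$ be half the log-odds of $\exp\hat h_w$.

Condition on all signs except the signs $s=(s_k)$ on edges from $u$ to nodes off $w$. Let $Z(s)$ be the partition function of the nodes off $w$ when $x_u=+1$. For $|w|<n$, put

$$\Theta(s)=\log Z(s)-\sum_k\log\cosh(\hat\phi_{wk}+s_kJ_{uk}).$$

Then

$$\phi_w-\hat\phi_w=b_w+\tfrac12\big(\Theta(s)-\Theta(-s)\big).$$

The last term has mean zero, and its second moment is at most $\operatorname{Var}\Theta$.

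Half the difference between the values of $\Theta$ at $s_k=+1$ and $s_k=-1$ is $f(\phi_{wk})-f(\hat\phi_{wk})$, where $f(x)=\operatorname{artanh}(\tanh J_{uk}\tanh x)$. We have $|f'|\le\tanh J_{uk}$ and $|f|\le J_{uk}$. The Poincaré inequality on the cube gives, for $E_w=\mathbb E(\phi_w-\hat\phi_w)^2$,

$$E_w\le\sum_{wk\text{ pruned}}J_{uk}^2+\sum_{wk\text{ kept}}\tanh^2(J_{uk})\,E_{wk}.$$

At depth $n$, the same argument with $\Theta=\log Z$ gives $E_w\le L$. Hence $E_v\le L\kappa^n+\omega_n(v,\emptyset)$.

Since $\mathbb E|p_v-\hat M_v^n[\emptyset]|^2\le E_v/2$, Theorem 3 completes the proof. □

### 6.4 THE NUMBER OF ITERATIONS

Our bounds fix $n$ before the observations become weak. This restriction cannot be dropped: rare events in the noise can make BP arbitrarily overconfident if it runs long enough.

**Proposition 10.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a binary model of Section 2 with $L\le\varepsilon$ and $\tau_*\le\varepsilon$, and a node $v$, such that $p_v(+1)\le\frac12+\varepsilon$ always, while $M_v^n(+1)\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

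*Proof.* Use the edge observations of Section 6.1, with no revealed variables. Take $N$ cliques, each on $D$ nodes and with parameter $t=D^{-2/3}$. Join one node of each clique to $v$, with parameter $t'=(DN)^{-1/2}$. Fix $D$ so large that $L,\tau_*\le\varepsilon$ and $t(D-5)>1$.

Give $v$ a prior with a small half-log-odds $h>0$, and give every other node a uniform prior. A global sign flip preserves the likelihood, so $p_v$ equals the prior. For small $h$, this gives the first claim.

In clique $i$, consider the non-backtracking walks of length $j$ from the attachment node back to itself. Let $A_j^{(i)}$ be the sum over these walks of $\prod(ty_e)$, counting edges with multiplicity. The hidden variables cancel along a closed walk, so these sums are independent and identically distributed across cliques.

Every walk contributes a nonnegative amount to $a_j=\mathbb EA_j^{(i)}$. A walk that uses each edge an even number of times contributes $t^j$.

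Fix two distinct clique edges at the attachment node. For $\ell\ge4$, at least $(D-5)^{\ell-3}$ of the walks of length $\ell$ leave by the first edge and return by the second. They fall into at most $2^{D^2}$ classes according to the parities of their edge counts. Concatenating two walks from the same class gives a non-backtracking walk with all counts even. By Cauchy–Schwarz,

$$a_{2\ell}\ge2^{-D^2}\,t^{2\ell}(D-5)^{2\ell-6}\longrightarrow\infty .$$

Let $z_n$ be half the log-odds of $M_v^n$. Fix $n$ and let $N\to\infty$. All fields inside the cliques are $O(t')$. The half-log-odds of the message from $v$ to clique $i$ at iteration $r+1$ is $t'y_i\tanh z_r+O(t'^2)$, where $y_i$ is the observation on the joining edge. Linearizing the updates in the cliques gives

$$z_n=h+\frac1{DN}\sum_{i=1}^N\sum_{j=3}^{n-2}A^{(i)}_j\tanh z_{n-2-j}+O(N^{-1/2}),$$

where the implied constant depends on $n$ and $D$.

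By the law of large numbers and induction on $n$, $z_n$ converges in probability to the solution of

$$z_n^*=h+D^{-1}\sum_{j=3}^{n-2}a_j\tanh z^*_{n-2-j}.$$

Since $a_j\ge0$, we have $z^*_r\ge h$ for every $r$. It follows that

$$z_n^*\ge D^{-1}\tanh(h)\sum_{j=3}^{n-2}a_j\longrightarrow\infty.$$

Taking $n$ large and then $N$ large proves the second claim. □

## 7 CONCLUSIONS AND FUTURE DIRECTIONS

For correctly specified models with weak pairwise observations and bounded total squared strength at each node, short cycles do not obstruct the accuracy of BP. Over any fixed number of iterations, BP performs asymptotically as it would on a tree. Exact inference does no better than it would on a tree with revealed leaves. When these two predictions meet, BP is asymptotically exact at every node of every graph.

Several questions remain open. Our constants grow quickly with $n$, so the bounds are asymptotic rather than numerical certificates. Proposition 10 shows that some dependence on $n$ is necessary, and it would be useful to know how many iterations are safe for a given $\tau_*$. It would also be valuable to extend Theorem 4 to graphs that mix many weak edges with a sparse set of strong ones, and to factors of higher order.
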